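\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bee}{{\bf e}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\mF}{{\mathbb F}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cR}{{\cal R}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Capacity Gaps Between Stabilizer and CSS Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the largest rates at which stabilizer codes and CSS codes
transmit reliably over a memoryless quantum channel, allowing
degenerate codes and arbitrary decoders. First, we give a
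single-letter condition under which the capacity of CSS codes in a
qubit Pauli channel equals the hashing bound. It covers the
depolarizing channel with $p\le 0.132$. Next, we find an open set of
qubit Pauli channels that satisfy this condition and in which
stabilizer codes exceed the hashing bound. The gap that we guarantee
here is very small, and it concerns CSS codes in the standard basis.
Finally, we construct a family of qutrit channels, which are not Pauli
channels, in which every CSS code encoding at least one qutrit has
entanglement fidelity at most $2/3$. This holds at every length, and
also after an arbitrary Clifford gate is applied to each qutrit. In
almost every channel of the family, stabilizer codes have positive
capacity.

Thus the restriction to CSS codes can lower the capacity, and for
qutrits it can remove the capacity altogether.
\end{abstract}

\section{Introduction}

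CSS codes \cite{cs,steane} are the stabilizer codes whose checks can
be chosen to be of pure $X$ type and pure $Z$ type. They are used
throughout fault-tolerant computation and quantum cryptography, so one
would like to know what this structure costs. Ashikhmin \cite{ash}
asked how much CSS codes lose against general stabilizer codes as the
length grows. For the depolarizing channel he obtained lower bounds on
the reliability function and the capacity of both classes, and the
bounds for CSS codes were the smaller ones. A difference between two
lower bounds does not prove a loss. For capacity one needs a converse
valid for all CSS codes, including degenerate ones, which can exceed
the hashing bound \cite{dss}.

Recent converses show that at low noise there is no loss of capacity.
Khodaiemehr and Feng \cite{kf} proved that in the depolarizing channel
the hashing bound is optimal for stabilizer codes when
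$p\le(2-\sqrt3)/4\approx0.0670$, and for CSS codes up to
$p\approx0.0674$. In \cite{csscap} the hashing bound is shown to be
optimal for both classes simultaneously in explicit low-noise regions.
The work closest to a separation is \cite{local}. It gives one
necessary condition for hashing optimality for each Pauli axis, and
notes that stabilizer codes require all three conditions, while CSS
codes require at least two. It does not claim that these conditions
are sufficient. We are not aware of an earlier channel on a single
qubit or qutrit for which the two capacities were proved to differ. In
this paper we give such channels.

First, we find the capacity of CSS codes for all qubit Pauli channels
that satisfy two explicit inequalities (Theorem~\ref{thm:css}). As in
\cite{kf}, the problem is reduced to a comparison of entropies of
binary linear codes. We make the comparison with the help of the sharp
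inequality of Hassani, Kudekar, Mondelli, and Urbanke \cite{hkmu}.

Second, we show that this region contains an open set of channels in
which stabilizer codes do strictly better (Theorem~\ref{thm:gap}).
Hence CSS codes do not achieve the capacity of stabilizer codes in all
qubit Pauli channels. Here, as in \cite{ash}, CSS codes are taken in
the standard basis.

Third, one may suspect that every such gap can be closed by choosing
the $X$ and $Z$ axes suitably at each position. Our main result,
Theorems~\ref{thm:nogo} and~\ref{thm:main}, shows that this is false
for qutrit channels of general type. We construct channels in which
stabilizer codes have positive capacity, while no CSS code, with any
choice of axes, protects even one qutrit. In these channels the
environment sees the mirror image of what the receiver sees. A CSS
code is its own mirror image, so a no-cloning argument in the style of
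\cite{bdsw} applies to it. A stabilizer code need not be its own
mirror image, and we prove that a particular $[[18,15]]$ qutrit code,
or its mirror image, has positive coherent information. Complex
conjugation was used earlier in the study of quantum capacity in
\cite{conj}. There it acts on the channel output and constrains all
codes alike. Here it also acts on the input, and therefore
distinguishes between codes. States that are not locally equivalent to
their conjugates are studied in \cite{chiral}.

We do not decide whether there is a capacity gap in the depolarizing
channel at high noise, or whether a gap in a single-qubit Pauli
channel can survive a free choice of axes.

Section~\ref{sec:prelim} collects definitions and known coding
theorems. Section~\ref{sec:css} contains the converse for CSS codes,
and Section~\ref{sec:gap} the gap for qubit Pauli channels. The qutrit
channels are treated in Section~\ref{sec:mirror}. Three technical
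lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Entropies and rates are measured in bits. We write $H$ for the Shannon
and von Neumann entropies, and $h$ for the binary entropy.

\subsection{Pauli Channels}

Let $q=2$ (qubits) or $q=3$ (qutrits), and let $G=\mF_q^2$. On $\mC^q$
define $X|x\rangle=|x+1\rangle$ and
$Z|x\rangle=e^{2\pi ix/q}|x\rangle$. For $v=(a,b)\in G$ put
$E_v=X^aZ^b$, and for $\bv\in G^n$ put
$$
E_\bv=E_{v_1}\otimes\ldots\otimes E_{v_n}.
$$
Two such operators commute if and only if the symplectic product
$\sum_i(a_ib_i'-b_ia_i')$ of their labels is zero.

A channel $\cM$ is given by an isometry from its input into the joint
space of a receiver and an environment. The map to the environment is
denoted by $\widehat\cM$. For a probability distribution $P$ on $G$
define the isometry
\begin{equation}\label{eq:VP}
V_P|\psi\rangle=\sum_{v\in G}\sqrt{P(v)}\,E_v|\psi\rangle\otimes|v\rangle .
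\end{equation}
We call the first factor the {\em data register} and the second the
{\em label register}. In the {\em Pauli channel} with distribution $P$
the receiver gets the data register, and the environment gets the
label register.

\subsection{Stabilizer and CSS Codes}

Let $S\subseteq G^n$ be a subspace of dimension $n-k$ that is
contained in its symplectic dual $S^\perp$. An $[[n,k]]$ {\em
stabilizer code} $Q$ with stabilizer $S$ is a joint eigenspace of the
operators $E_\bs$, $\bs\in S$. It has dimension $q^k$. Let $\Pi_Q$ be
the projector on $Q$, and let $\rho_Q=\Pi_Q/q^k$. We use two standard
properties, see \cite{ak,hamada}.
\begin{enumerate}
\item The joint eigenspaces are the spaces $E_\bv Q$, one for each
coset $\bv+S^\perp$. They are mutually orthogonal.
\item The modulus of $\Tr(E_\bv\Pi_QE_{\bv'}^\dag)$ is $q^k$ if
$\bv-\bv'\in S$, and is zero otherwise.
\end{enumerate}

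Write $\bv=(\ba,\bb)$ with $\ba,\bb\in\mF_q^n$. The code $Q$ is a {\em
CSS code} if $S=S_X\times S_Z$ for two linear codes
$S_X,S_Z\subseteq\mF_q^n$. These codes are then orthogonal.

A Clifford gate on $\mC^q$ maps $E_v$ by conjugation to a multiple of
$E_{gv}$ for some $g\in SL_2(\mF_q)$, and every such $g$ occurs. A
{\em deformed CSS code} is the image of a CSS code under a product
$U_1\otimes\ldots\otimes U_n$ of Clifford gates, which may all be
different. In particular, every CSS code is a deformed CSS code.

For a set $T$ of positions and a code $A$ we denote by $A_T$ the
subcode of the words that vanish outside $T$. We regard it as a code
with position set $T$. The complement of $T$ is $\bar T$.

\subsection{Fidelity and Capacity}

Let $|\Phi\rangle$ be a maximally entangled state of $Q$ and a
reference system. The (entanglement) {\em fidelity} of $Q$ is
$$
F(Q)=\max_{\cR}\,\langle\Phi|
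({\rm id}\otimes\cR\cM^{\otimes n})(|\Phi\rangle\langle\Phi|)|\Phi\rangle,
$$
where $\cR$ ranges over all recovery channels. The {\em capacity} of a
class of codes is the supremum of the limiting rates $(k/n)\log_2q$ of
sequences of codes from the class with $n\to\infty$ and $F(Q)\to1$.
For our three classes we have
$$
C_{CSS}\le C_{def.CSS}\le C_{stab}.
$$
The {\em coherent information} of $Q$ is
$$
I(Q)=H(\cM^{\otimes n}(\rho_Q))-H(\widehat\cM^{\otimes n}(\rho_Q)).
$$
The following facts are known.

\begin{lemma}\label{lem:coding}
Let $\cM$ be any channel with input $\mC^q$, and let $Q$ be an
$[[n,k]]$ stabilizer code. Then
\begin{enumerate}
\item $k\log_2q\le I(Q)+2+4(1-F(Q))\,n\log_2q$;
\item $C_{stab}\ge I(Q)/n$.
\end{enumerate}
\end{lemma}

The first claim is the data processing inequality combined with the
quantum Fano inequality \cite{schum,sn}. For the second, regard $Q$ as
$k$ qudits by means of a Clifford encoder. By \cite{hhwy}, the images
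of a fixed subspace of $Q^{\otimes m}$ under random unitaries achieve
every rate below $I(Q)$ per block. Only second moments of the unitary
enter that proof, so the unitary may be drawn from the Clifford group,
which is a unitary $2$-design \cite{gae}. If the fixed subspace is a
stabilizer code, so are its images. For Pauli channels the second
claim is also proved in \cite{hamada}.

\section{Capacity of CSS Codes in Qubit Pauli Channels}\label{sec:css}

In this section and the next $q=2$. The probabilities of the labels
$(0,0)$, $(1,0)$, $(1,1)$, $(0,1)$ are denoted by $p_I,p_X,p_Y,p_Z$.
Let $\bee=(\ba,\bb)$ be the random error. The bits of $\ba$ and of
$\bb$ are equal to one with probabilities
$$
\alpha=p_X+p_Y\quad\mbox{and}\quad\beta=p_Z+p_Y
$$
respectively. The {\em hashing bound} is $1-H(P)$.

By property 1, the entropy of the receiver is $k+H(\bee+S^\perp)$. By
property 2, the state of the environment has one block of rank one for
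each coset of $S$, so its entropy is
$$
H(\bee+S)=nH(P)-H(\bee\mid\bee+S).
$$
This gives the known identity (see \cite{hamada,kf})
\begin{align}
I(Q)={}&n(1-H(P))+H(\bee\mid\bee+S)\nonumber\\
&-\left[\dim S-H(\bee+S^\perp)\right].\label{eq:I}
\end{align}

We will compare the last two terms of (\ref{eq:I}) through erasures.
For a binary linear code $A$ define
$$
d_A(\lambda)=\mE\,\dim A_T,
$$
where $T$ contains each position independently with probability
$\lambda$. This is the equivocation of $A$ in the erasure channel, and
it is nondecreasing in $\lambda$.

\begin{lemma}\label{lem:hkmu}
\cite[Theorem 1, order one]{hkmu} Let a uniformly distributed word
$\bc$ of a binary linear code $A$ be sent through a binary-input
memoryless symmetric channel $W$, and let ${\bf y}$ be the output.
Then
$$
H(\bc\mid{\bf y})\le d_A(z),\quad\mbox{where }
z=\sum_y\sqrt{W(y|0)W(y|1)}.
$$
\end{lemma}

The next lemma is a standard consequence of Mrs.~Gerber's lemma
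\cite{wz}. Its proof is included in the Appendix. In it $A^\perp$ is
the Euclidean dual of $A$.

\begin{lemma}\label{lem:synd}
Let the bits of $\ba\in\mF_2^n$ be independent and equal to one with
probability $\alpha$. Then for every binary linear code $A$
$$
\dim A-H(\ba+A^\perp)\ge d_A(1-h(\alpha)).
$$
\end{lemma}

\begin{theorem}\label{thm:css}
Suppose that a qubit Pauli channel satisfies
\begin{align}
2\sqrt{\beta(1-\beta)}&\le1-h(\alpha),\label{eq:c1}\\
2\sqrt{p_Ip_X}+2\sqrt{p_Yp_Z}&\le1-h(\beta).\label{eq:c2}
\end{align}
Then every CSS code $Q$ of length $n$ has $I(Q)\le n(1-H(P))$, and
$$
C_{CSS}=1-H(P).
$$
\end{theorem}

\begin{IEEEproof}
Denote the left hand sides of (\ref{eq:c1}) and (\ref{eq:c2}) by $z_1$
and $z_2$. Let $S=S_X\times S_Z$. The coset $\bee+S$ is the pair of
cosets $\ba+S_X$ and $\bb+S_Z$. Hence, by the chain rule,
$$
H(\bee\mid\bee+S)\le H(\bb\mid\bb+S_Z)+H(\ba\mid\ba+S_X,\bb).
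$$
Let $\bc$ be uniform in $S_X$ and independent of $\bee$. Then
$\bc+\ba$ is a uniform element of the coset $\ba+S_X$, and therefore
$$
H(\ba\mid\ba+S_X,\bb)=H(\bc\mid\bc+\ba,\bb).
$$
This is the equivocation of $S_X$ in the symmetric channel
$c\mapsto(c+a,b)$, whose parameter $z$ equals $z_2$. In the same way
$H(\bb\mid\bb+S_Z)$ is the equivocation of $S_Z$ in the channel
$c\mapsto c+b$, whose parameter is $z_1$. Lemma~\ref{lem:hkmu} gives
\begin{equation}\label{eq:up}
H(\bee\mid\bee+S)\le d_{S_Z}(z_1)+d_{S_X}(z_2).
\end{equation}

The coset $\bee+S^\perp$ is the pair of cosets $\ba+S_Z^\perp$ and
$\bb+S_X^\perp$. By subadditivity of entropy and Lemma~\ref{lem:synd},
\begin{align}
&\dim S-H(\bee+S^\perp)\nonumber\\
&\qquad\ge d_{S_Z}(1-h(\alpha))+d_{S_X}(1-h(\beta)).\label{eq:down}
\end{align}
Under (\ref{eq:c1}) and (\ref{eq:c2}) the right hand side of
(\ref{eq:up}) does not exceed that of (\ref{eq:down}). Now
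(\ref{eq:I}) gives $I(Q)\le n(1-H(P))$. A code with $k=0$ has
$I(Q)=0$, so $1-H(P)\ge0$. By Lemma~\ref{lem:coding} we have
$C_{CSS}\le1-H(P)$.

The opposite inequality is well known, see \cite{lo}, and we recall
the argument. We may assume that $H(P)<1$. For a small $\epsilon>0$
choose a uniformly random orthogonal pair $S_X,S_Z$ with
\begin{align*}
\dim S_Z&=\lceil n(h(\alpha)+2\epsilon)\rceil,\\
\dim S_X&=\lceil n(H(P)-h(\alpha)+2\epsilon)\rceil.
\end{align*}
Each of the two codes is uniformly distributed among the codes of its
dimension. A fixed nonzero vector is orthogonal to a uniform code of
dimension $t$ with probability at most $2^{-t}$. With probability
tending to one, $\ba$ lies in a typical set of size at most
$2^{n(h(\alpha)+\epsilon)}$, and $\bb$ lies in a set that depends on
$\ba$ and has size at most $2^{n(H(P)-h(\alpha)+\epsilon)}$. By the
union bound the syndrome identifies first $\ba$ and then $\bb$, with
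probability tending to one. The rate tends to $1-H(P)-4\epsilon$.
\end{IEEEproof}

\begin{example}
In the depolarizing channel $p_X=p_Y=p_Z=p/3$ and
$\alpha=\beta=2p/3$. The Cauchy--Schwarz inequality gives
$z_2\le2\sqrt{\alpha(1-\alpha)}=z_1$, so it is enough to check
(\ref{eq:c1}). For $p=0.132$ we have
$$
z_1<0.567<0.570<1-h(\alpha).
$$
By monotonicity, (\ref{eq:c1}) holds for smaller $p$ as well. Hence
$$
C_{CSS}=1-h(p)-p\log_23\quad\mbox{for }p\le0.132.
$$
This channel commutes with Clifford gates, so $C_{def.CSS}$ has the
same value.
\end{example}

\section{A Capacity Gap in Qubit Pauli Channels}\label{sec:gap}

A single check of large weight can raise the coherent information
above the hashing bound. This was shown for the depolarizing channel
in \cite{kf}, and for general Pauli channels in \cite{local}. We show
that a check of $Y$ type does so in some channels to which
Theorem~\ref{thm:css} applies.

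\begin{theorem}\label{thm:gap}
Suppose that a qubit Pauli channel satisfies (\ref{eq:c1}),
(\ref{eq:c2}), and
\begin{equation}\label{eq:c3}
2\sqrt{p_Ip_Y}>(p_I+p_Y-p_X-p_Z)^2.
\end{equation}
Then
$$
C_{CSS}=1-H(P)<C_{stab}.
$$
The three conditions hold for all distributions in a neighborhood of
\begin{equation}\label{eq:point}
(p_I,p_X,p_Y,p_Z)=(0.684,\ 0,\ 0.008,\ 0.308).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\gamma=2\sqrt{p_Ip_Y}$ and $\theta=p_I+p_Y-p_X-p_Z$. Let $n$ be
even, and let $Q$ have stabilizer $S=\{{\bf 0},\bs\}$, where $\bs$ is
the label of $Y^{\otimes n}$.

The syndrome is one bit, which equals one with probability
$(1-\theta^n)/2$. Since $h(t)\ge4t(1-t)$, we get
$$
\dim S-H(\bee+S^\perp)\le\theta^{2n}.
$$
Suppose that $\bv$ has $n/2$ entries $I$ and $n/2$ entries $Y$. Then
so does $\bv+\bs$, and the two vectors are equally likely. Therefore
$$
H(\bee\mid\bee+S)\ge\binom{n}{n/2}(p_Ip_Y)^{n/2}
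\ge\frac{\gamma^n}{\sqrt{2n}}.
$$
From (\ref{eq:I}) and Lemma~\ref{lem:coding} we obtain
\begin{equation}\label{eq:gain}
C_{stab}\ge1-H(P)+\frac1n\left(\frac{\gamma^n}{\sqrt{2n}}-\theta^{2n}\right).
\end{equation}
By (\ref{eq:c3}) the last term is positive for large $n$. Together
with Theorem~\ref{thm:css} this proves the first claim.

At the point (\ref{eq:point}) we have $\alpha=0.008$, $\beta=0.316$,
and $\theta=0.384$. The three conditions read
\begin{align*}
2\sqrt{0.316\cdot0.684}&<0.9299<0.9327<1-h(0.008),\\
2\sqrt{0.008\cdot0.308}&<0.0993<0.1000<1-h(0.316),\\
2\sqrt{0.684\cdot0.008}&>0.1479>0.1475>0.384^2.
\end{align*}
They are strict, so by continuity they hold in a neighborhood.
\end{IEEEproof}

\noindent{\bf Remark} At the point (\ref{eq:point}) we have
$C_{CSS}\approx0.0462$. One can take $n=1200$ in (\ref{eq:gain}), and
the resulting lower bound on the gap is smaller than $10^{-990}$. Note
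also that the code in the proof is a deformed CSS code. So
Theorem~\ref{thm:gap} does not separate $C_{def.CSS}$ from $C_{stab}$.
The next section separates them by a different method.

\section{Channels in Which All CSS Codes Fail}\label{sec:mirror}

From now on $q=3$. The group $GL_2(\mF_3)$ has $48$ elements. Half of
them have determinant $1$, and half have determinant $-1$.

\subsection{Mirror Channels}

Let $P_1,\ldots,P_{18}$ be strictly positive probability distributions
on $G=\mF_3^2$. For $g\in GL_2(\mF_3)$ write $(P\circ g)(v)=P(gv)$.
The {\em mirror channel} with parameters $P_1,\ldots,P_{18}$ acts on a
qutrit as follows.
\begin{enumerate}
\item A {\em flag} $(j,g)\in\{1,\ldots,18\}\times GL_2(\mF_3)$ is
chosen uniformly. The receiver and the environment both learn it. The
sender does not.
\item The isometry $V_{P_j\circ g}$ from (\ref{eq:VP}) is applied.
\item If $\det g=1$, the receiver gets the data register and the
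environment gets the label register. If $\det g=-1$, the two registers
are exchanged.
\end{enumerate}
Formally, each party has the space
$\mC^{864}\otimes(\mC^3\oplus\mC^9)$. Let $\tau$ be the operator that
exchanges the two parties. The isometry of the channel is
\begin{equation}\label{eq:V}
V|\psi\rangle=\frac1{\sqrt{864}}\sum_{j,g}\tau^{\delta(g)}
\Big(|j,g\rangle|j,g\rangle\otimes V_{P_j\circ g}|\psi\rangle\Big),
\end{equation}
where $\delta(g)=0$ if $\det g=1$, and $\delta(g)=1$ otherwise. Inside
the parentheses the receiver holds one copy of the flag and the data
register, and the environment holds the rest.

We call an antiunitary operator $J$ on $\mC^3$ a {\em reflection} if
$$
JE_vJ^{-1}=c_vE_{rv}\quad\mbox{for all }v\in G,
$$
where $|c_v|=1$ and $r$ is a matrix with $\det r=-1$. Complex
conjugation is a reflection with $r={\rm diag}(1,-1)$. The product of
a reflection and a Clifford gate, in either order, is again a
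reflection.

\begin{lemma}\label{lem:mirror}
Let $\cM$ be a mirror channel, and let
$J=J_1\otimes\ldots\otimes J_n$ be a product of reflections. Then
there is an antiunitary operator $\tilde J$ such that for every state
$\rho$
\begin{align}
\cM^{\otimes n}(J\rho J^{-1})&=\tilde J\,\widehat\cM^{\otimes n}(\rho)\,\tilde J^{-1},
\label{eq:mirror}\\
\widehat\cM^{\otimes n}(J\rho J^{-1})&=\tilde J\,\cM^{\otimes n}(\rho)\,\tilde J^{-1}.
\nonumber
\end{align}
In particular, $I(JQ)=-I(Q)$ for every code $Q$.
\end{lemma}

\begin{IEEEproof}
Let first $n=1$. Define an antiunitary operator $J'$ on the label
register by $J'|v\rangle=\bar c_v|rv\rangle$. For every distribution
$P$ we have
\begin{align*}
(J\otimes J')V_{P\circ r}|\psi\rangle
&=\sum_v\sqrt{P(rv)}\,E_{rv}J|\psi\rangle\otimes|rv\rangle\\
&=V_PJ|\psi\rangle .
\end{align*}
Let $\tilde J$ be the antiunitary operator on the space of one party
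that maps $|j,gr\rangle$ to $|j,g\rangle$ and acts as $J\oplus J'$ on
$\mC^3\oplus\mC^9$. Use the last identity with $P=P_j\circ g$ in each
term of (\ref{eq:V}). Since $\delta(gr)=1-\delta(g)$, we obtain
$$
VJ=(\tilde J\otimes\tilde J)\,\tau V.
$$
For general $n$ take the tensor product of these identities. Tracing
out either party gives the two formulas. Antiunitary operators
preserve entropy, so the last claim follows.
\end{IEEEproof}

\subsection{Bound on the Fidelity of CSS Codes}

\begin{theorem}\label{thm:nogo}
In every mirror channel, every deformed CSS code $Q$ with parameters
$[[n,k]]$ has $I(Q)=0$ and
$$
F(Q)\le\frac{1+3^{-k}}2 .
$$
In particular, $F(Q)\le2/3$ whenever $k\ge1$, and
$$
C_{CSS}=C_{def.CSS}=0.
$$
\end{theorem}

\begin{IEEEproof}
We first find a product of reflections $J$ with $JQ=Q$. Write
$Q=UQ_0$, where $U$ is a product of Clifford gates and $Q_0$ is a CSS
code. Complex conjugation $J_0$ acts on labels by
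$(\ba,\bb)\mapsto(\ba,-\bb)$. This map preserves the stabilizer
$S_X\times S_Z$ of $Q_0$. Hence $J_0Q_0$ is a joint eigenspace of the
same operators, and by property 1 it equals $E_\bu Q_0$ for some
$\bu$. We can take $J=UE_\bu^{-1}J_0U^{-1}$. Lemma~\ref{lem:mirror}
now gives $I(Q)=-I(Q)$, that is, $I(Q)=0$.

Let $\cR$ be an optimal recovery channel of the receiver. Define a map
on the states of the environment by
$$
\cR'(\sigma)=J^{-1}\cR(\tilde J\sigma\tilde J^{-1})J.
$$
If $\cR$ has Kraus operators $R_l$, then $\cR'$ has the linear Kraus
operators $J^{-1}R_l\tilde J$. So $\cR'$ is a quantum channel. By
(\ref{eq:mirror}),
$$
\cR'\widehat\cM^{\otimes n}(\rho)=J^{-1}\,\cR\cM^{\otimes n}(J\rho J^{-1})\,J.
$$
Thus, if $\cR\cM^{\otimes n}$ has Kraus operators $K_l$, then
$\cR'\widehat\cM^{\otimes n}$ has Kraus operators $J^{-1}K_lJ$. The
fidelity of the first channel is $\sum_l|\Tr\rho_QK_l|^2$. Since
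$J\rho_QJ^{-1}=\rho_Q$, the number $\Tr(\rho_QJ^{-1}K_lJ)$ is the
complex conjugate of $\Tr\rho_QK_l$. Therefore the environment also
attains fidelity $F(Q)$.

Let both parties decode at the same time. Denote by $\Phi_1$ the
projector on $|\Phi\rangle$ for the reference and the receiver, and by
$\Phi_2$ the same projector for the reference and the environment. We
have $\Phi_1\Phi_2\Phi_1\le3^{-2k}\Phi_1$, and so
$\|\Phi_1\Phi_2\|\le3^{-k}$. Hence
$$
2F(Q)\le\|\Phi_1+\Phi_2\|\le1+\|\Phi_1\Phi_2\|\le1+3^{-k},
$$
as claimed.
\end{IEEEproof}

\subsection{A Stabilizer Code That Differs from Its Mirror Image}

For $x=(x_1,x_2,x_3)\in\mF_3^3$ define
$$
L_i(x)=\left\{\begin{array}{ll}
(x_2,x_3), & 1\le i\le3,\\
(x_3,x_1), & 4\le i\le9,\\
(x_1,x_2), & 10\le i\le18,
\end{array}\right.
$$
and let
\begin{equation}\label{eq:S}
S=\{(L_1(x),\ldots,L_{18}(x)):x\in\mF_3^3\}\subseteq G^{18}.
\end{equation}
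The three blocks have lengths $3$, $6$, and $9$. So each block
contributes zero to the symplectic product of two words of $S$, and
$S\subseteq S^\perp$. We have $|S|=27$. Let $Q^*$ be an $[[18,15]]$
code with stabilizer $S$.

\begin{lemma}\label{lem:chiral}
Let $(j_1,\ldots,j_{18})$ be a permutation of $(1,\ldots,18)$, and let
$g_1,\ldots,g_{18}\in GL_2(\mF_3)$ all have determinant $-1$. Define a
linear map $\varphi$ on $G^{18}$ by
\begin{equation}\label{eq:phi}
\varphi(\bv)_{j_i}=g_iv_i .
\end{equation}
Then $\varphi(S)\ne S$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\varphi(S)=S$. Then there is an invertible linear map
$A$ on $\mF_3^3$ with $L_{j_i}A=g_iL_i$ for all $i$. It maps
$\ker L_i$ onto $\ker L_{j_i}$. These kernels are the three coordinate
axes, and they occur $3$, $6$, and $9$ times. So $A$ permutes the axes
and preserves these multiplicities. It follows that
$A={\rm diag}(t_1,t_2,t_3)$, and that $i$ and $j_i$ lie in the same
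block. Comparing determinants in the three blocks, we get
$$
t_2t_3=t_3t_1=t_1t_2=-1.
$$
The product of these equations is $(t_1t_2t_3)^2=-1$. This is
impossible in $\mF_3$.
\end{IEEEproof}

\subsection{Capacity of Stabilizer Codes}

By Lemma~\ref{lem:mirror} it is enough to show that $I(Q^*)\ne0$. We
will not evaluate this quantity. Instead we continue it to complex
values of the probabilities $P_j(v)$, and show that the entropy of the
environment has a logarithmic singularity at a point where the entropy
of the receiver has none. This takes two lemmas, both proved in the
Appendix.

Let $\pi_1,\ldots,\pi_n$ be distributions on $G$, let $T$ be a set of
positions, and let $A$ be a subspace of $G^T$. The {\em coset sums} of
$A$ are the polynomials
$$
\sum_{\bv\in\bu+A}\ \prod_{i\in T}\pi_i(v_i),\qquad\bu\in G^T.
$$
They have degree $|T|$. For $T=\emptyset$ the only coset sum is $1$.

\begin{lemma}\label{lem:det}
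Let $Q$ be a stabilizer code of length $n$ with stabilizer $S$, and
let $\pi_1,\ldots,\pi_n$ be strictly positive. Apply
$V_{\pi_1}\otimes\ldots\otimes V_{\pi_n}$ to $\rho_Q$. Keep the label
registers at the positions in $T$ and the data registers at the
positions in $\bar T$.

Then the nonzero eigenvalues of the resulting state, with their
multiplicities, are the eigenvalues of a matrix $M$ whose entries are
fixed polynomials in the numbers $\pi_i(v)$. Up to a nonzero constant,
$\det M$ is a product of positive powers of all the coset sums of
$S_T$ and of $(S^\perp)_{\bar T}$.
\end{lemma}

For a matrix $M$ with eigenvalues $\lambda$ in the open right
half-plane, $\Tr M\ln M$ is the sum of the numbers
$\lambda\ln\lambda$, with the principal branch of the logarithm.

\begin{lemma}\label{lem:log}
Let $M_1(y)$ and $M_2(y)$ be square matrices whose entries are
polynomials in $y\in\mC^m$. Suppose that all their eigenvalues are
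positive for $y$ in a nonempty connected open set
$\Omega\subseteq\mR^m$. Suppose also that at some point $y_0\in\mC^m$
$$
\det M_1(y_0)=0\quad\mbox{and}\quad\det M_2(y_0)\ne0.
$$
Then
$$
f(y)=\Tr M_1(y)\ln M_1(y)-\Tr M_2(y)\ln M_2(y)
$$
is nonzero on an open subset of $\Omega$ of full measure.
\end{lemma}

\begin{theorem}\label{thm:main}
For all $(P_1,\ldots,P_{18})$ in an open set of full Lebesgue measure,
the qutrit mirror channel with these parameters has
$$
C_{CSS}=C_{def.CSS}=0<C_{stab}.
$$
\end{theorem}

\begin{IEEEproof}
The equalities are Theorem~\ref{thm:nogo}. For the inequality let
$n=18$, and let $S$ be given by (\ref{eq:S}).

{\em Step 1: the coherent information.} Fix the flags $(j_i,g_i)$,
$i=1,\ldots,18$. The states of the two parties are then as in
Lemma~\ref{lem:det}, with $\pi_i=P_{j_i}\circ g_i$ and
\begin{align*}
T&=\{i:\det g_i=1\}&&\mbox{for the environment},\\
T&=\{i:\det g_i=-1\}&&\mbox{for the receiver}.
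\end{align*}
Let $M_1$ be the direct sum, over all $864^{18}$ sequences of flags,
of the matrices $M$ of the environment. Let $M_2$ be the same sum for
the receiver. The sequences are equally likely and are known to both
parties, so their entropy cancels, and
\begin{equation}\label{eq:If}
I(Q^*)=\frac{\Tr M_1\ln M_1-\Tr M_2\ln M_2}{864^{18}\ln2}.
\end{equation}

In Steps 2 and 3 we regard the $162$ numbers $P_j(v)$ as independent
complex variables. Define
$$
\Theta=\sum_{\bs\in S}\ \prod_{i=1}^{18}P_i(s_i).
$$
If $j_i=i$ and $g_i$ is the identity for all $i$, then the environment
holds all the label registers, and $\Theta$ is one of its coset sums.
Hence $\Theta$ divides $\det M_1$.

{\em Step 2: $\Theta$ is irreducible.} The polynomial $\Theta$ is
homogeneous of degree one in each of the $18$ groups of variables
$P_i$. Its factors are also homogeneous in each group. So in a
nontrivial factorization into two factors, the factors depend on
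complementary nonempty sets of groups. The monomials of $\Theta$
correspond to the words of $S$. Therefore $S$ would be the Cartesian
product of its projections on two complementary nonempty sets of
positions. Each $L_i$ maps onto $G$, so both projections have at least
$9$ elements. This contradicts $|S|=27$.

{\em Step 3: $\Theta$ does not divide $\det M_2$.} Suppose that it
does. By Step 2 and Lemma~\ref{lem:det}, it divides a coset sum
$\Sigma$ of the receiver for some sequence of flags. This sum is a
nonzero polynomial of degree at most $18$. So it has degree $18$ and
is a constant multiple of $\Theta$. In particular, every group $P_j$
occurs in $\Sigma$, and $(j_1,\ldots,j_{18})$ is a permutation. Thus
$$
\Sigma=\sum_{\bv\in\bu+A}\ \prod_{i=1}^{18}P_{j_i}(g_iv_i),
$$
where either $T=\emptyset$ and $A=S^\perp$, or $\bar T=\emptyset$ and
$A=S$. Let $\varphi$ be the invertible linear map defined by formula
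(\ref{eq:phi}). Comparing the monomials of $\Sigma$ and $\Theta$, we
get
$$
\varphi(\bu+A)=S.
$$
Since $|S^\perp|=3^{33}\ne|S|$, we must have $\bar T=\emptyset$ and
$A=S$. Since ${\bf 0}\in S$, we have $\bu+S=S$, and so $\varphi(S)=S$.
But for the receiver $\bar T=\emptyset$ means that $\det g_i=-1$ for
all $i$. This contradicts Lemma~\ref{lem:chiral}.

{\em Step 4: conclusion.} By Steps 2 and 3, $\Theta$ does not divide
the polynomial
$$
\det M_2\cdot\prod_{j=1}^{18}\Big(\sum_{v\in G}P_j(v)\Big).
$$
By Hilbert's Nullstellensatz there is a complex point at which
$\Theta$ vanishes and this polynomial does not. All coset sums are
homogeneous in each group $P_j$. So we can rescale the groups to make
$\sum_vP_j(v)=1$ for all $j$, keeping $\Theta=0$ and $\det M_2\ne0$.
At the resulting point $\det M_1=0$.

Use eight of the nine values of each $P_j$ as coordinates $y$, and let
$\Omega\subseteq\mR^{144}$ be the set of strictly positive parameters.
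By Lemma~\ref{lem:log} and (\ref{eq:If}), we have $I(Q^*)\ne0$ on an
open subset of $\Omega$ of full measure. The complex conjugate of
$Q^*$ is also a stabilizer code, and by Lemma~\ref{lem:mirror} its
coherent information is $-I(Q^*)$. Lemma~\ref{lem:coding} now gives
$$
C_{stab}\ge|I(Q^*)|/18>0,
$$
which completes the proof.
\end{IEEEproof}

\noindent{\bf Remark} The proof gives no numerical lower bound on
$C_{stab}$. It also does not carry over to qubits. Over $\mF_2$
complex conjugation does not change the labels, so every qubit
stabilizer code is its own mirror image up to a Pauli operator; compare
\cite{chiral}.

\noindent{\bf Remark} Codes with a CSS-like structure are used to
achieve the quantum capacity of an arbitrary channel \cite{devetak}.
There is no conflict with Theorem~\ref{thm:main}. Such constructions
may use an arbitrary basis on a block of many channel inputs. The
theorem shows that single-qutrit Clifford gates cannot take the place
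of this freedom, even when stabilizer codes achieve a positive rate.

\section{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:synd}]
Let $w_1,\ldots,w_n$ be the columns of a generator matrix of $A$. The
coset $\ba+A^\perp$ is in one-to-one correspondence with the vector
$\sum_ia_iw_i$.

Write $\alpha*t=\alpha(1-t)+(1-\alpha)t$. The function
$x\mapsto h(\alpha*h^{-1}(x))$ is convex on $[0,1]$ by \cite{wz}.
Comparing it with its chord, we get
\begin{equation}\label{eq:chord}
h(\alpha*t)\le h(\alpha)+(1-h(\alpha))h(t).
\end{equation}
Let $\xi$ be a random vector independent of $a_i$, and let $u_i$ be an
independent fair bit. We claim that
$$
H(\xi+a_iw_i)\le(1-h(\alpha))H(\xi)+h(\alpha)H(\xi+u_iw_i).
$$
For $w_i=0$ this is trivial. Otherwise the three vectors have the same
class modulo $w_i$. Given this class, their entropies are
$h(\alpha*t)$, $h(t)$, and $1$ for some $t$, and (\ref{eq:chord})
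applies.

Use this inequality for $i=1,\ldots,n$ in turn. Let $T$ contain each
position independently with probability $1-h(\alpha)$. We obtain
$$
H(\ba+A^\perp)\le\mE_T\,H\Big(\sum_{i\notin T}u_iw_i\Big).
$$
For fixed $T$ the last entropy is the rank of the columns outside $T$,
which equals $\dim A-\dim A_T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:det}]
We write $\pi(c)$ for the coset sum of a coset $c$. First apply the
Pauli channels at the positions in $\bar T$. By property 1 the state
becomes
$$
\sigma=\sum_c\pi(c)\,\rho_{Q_c}.
$$
Here $c$ runs over the cosets of $(S^\perp)_{\bar T}$ in $G^{\bar T}$,
and the spaces $Q_c=E_\bv Q$, $\bv\in c$, are mutually orthogonal.
Thus on $Q'=\bigoplus_cQ_c$ the operator $\sigma$ has the eigenvalues
$\pi(c)/\dim Q$.

Let $Q_0$ be the code on the positions $T$ that has stabilizer $S_T$
and the same eigenvalues as $Q$. Errors supported in $\bar T$ commute
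with the operators of $S_T$, so
$$
Q'\subseteq Q_0\otimes(\mC^3)^{\otimes\bar T}.
$$
The space $(S^\perp)_{\bar T}$ is the dual, in $G^{\bar T}$, of the
projection of $S$ on $\bar T$. So the number of cosets $c$ is
$|S|/|S_T|$, and $\dim Q'=3^n/|S_T|$. Hence the inclusion is an
equality.

Next consider the positions in $T$. Attach an auxiliary qutrit to each
of them, and let $|\phi\rangle$ be a maximally entangled state of the
qutrits in $T$ and the auxiliary ones. The vectors
$|\phi_\bv\rangle=(E_\bv^\dag\otimes{\bf 1})|\phi\rangle$,
$\bv\in G^T$, form an orthonormal basis. We identify it with the basis
$|\bv\rangle$ of the label registers. For every operator $B$ on the
qutrits in $T$,
\begin{equation}\label{eq:bell}
\langle\phi_\bv|B\otimes{\bf 1}|\phi_{\bv'}\rangle
=3^{-|T|}\Tr(E_\bv BE_{\bv'}^\dag).
\end{equation}
Define
$$
D=\sum_{\bv\in G^T}\Big(\prod_{i\in T}\pi_i(v_i)\Big)
|\phi_\bv\rangle\langle\phi_\bv|,
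$$
acting as the identity on the qutrits in $\bar T$. From (\ref{eq:VP})
and (\ref{eq:bell}) we see that the state in the lemma is
$$
3^{|T|}D^{1/2}(\sigma\otimes{\bf 1})D^{1/2}.
$$
Let $\Pi$ be the projector $\Pi_{Q_0}$, extended by the identity to
all other qutrits. Its range is the support of $\sigma\otimes{\bf 1}$,
and does not depend on the distributions. The nonzero eigenvalues of
the state are therefore those of
$$
M=3^{|T|}(\sigma\otimes{\bf 1})\,\Pi D\Pi,
$$
considered on the range of $\Pi$. In any fixed basis the entries of
$M$ are polynomials in the numbers $\pi_i(v)$.

It remains to find the eigenvalues of $\Pi D\Pi$. Consider the vectors
$(\Pi_{Q_0}\otimes{\bf 1})|\phi_\bv\rangle$, which span the range of
$\Pi_{Q_0}\otimes{\bf 1}$. By (\ref{eq:bell}) and property 2, the
inner product of two of them has modulus $1/|S_T|$ if
$\bv-\bv'\in S_T$, and is zero otherwise. So they are parallel within
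a coset of $S_T$ and orthogonal for different cosets. Hence the
eigenvalues of $\Pi D\Pi$ on the range of $\Pi$ are the coset sums of
$S_T$ divided by $|S_T|$. Multiplying the two determinants gives the
claim about $\det M$. In particular, $M$ has no zero eigenvalue.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:log}]
If the spectrum of $M$ lies in the open right half-plane, then
$$
\Tr M\ln M=\frac1{2\pi i}\oint z\ln z\,\Tr(z-M)^{-1}dz,
$$
where the contour surrounds the spectrum inside this half-plane. Hence
$f$ is holomorphic in a complex neighborhood of $\Omega$. A real
analytic function on $\Omega$ is either identically zero or vanishes
on a relatively closed set of measure zero. So it is enough to exclude
the first case.

Suppose that $f=0$ on $\Omega$, and take $y_1\in\Omega$. Then $f=0$ in
a complex neighborhood of $y_1$. Restrict both matrices to the complex
line $y=y_1+t(y_0-y_1)$. Their determinants are polynomials in $t$
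that do not vanish at $t=0$. Their eigenvalues are algebraic functions
of $t$. So there is a finite set $\Lambda\subset\mC$, containing $1$,
outside which all eigenvalues are nonzero and locally holomorphic.

Choose $t_*\notin\Lambda$ so close to $0$ that $f$ vanishes near $t_*$
and all eigenvalues at $t_*$ have positive real part. Let
$\lambda_l(t)$ and $\mu_l(t)$ be the eigenvalues of $M_1$ and $M_2$
near $t_*$, listed with multiplicity. Then
\begin{equation}\label{eq:zero}
\sum_l\lambda_l\ln\lambda_l-\sum_l\mu_l\ln\mu_l=0,
\end{equation}
and this identity is preserved by analytic continuation in
$\mC\setminus\Lambda$.

Continue it along the following loop. Go from $t_*$ to a point near
$1$, make $N$ small positive turns around $1$, and return by the same
path. One turn permutes the eigenvalues, so we can choose $N\ge1$ such
that every eigenvalue returns to itself. Put $t-1=s^N$. Near $s=0$
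each eigenvalue is a bounded single-valued function of $s$, and hence
is holomorphic. Along the loop its logarithm increases by $2\pi i$
times the order of its zero at $s=0$.

Since $\det M_2(y_0)\ne0$, these orders are zero for all $\mu_l$.
Since $\det M_1(y_0)=0$, the orders $m_l\ge0$ of the $\lambda_l$ are
not all zero. Subtracting (\ref{eq:zero}) from its continuation, we
get
$$
\sum_lm_l\lambda_l(t_*)=0.
$$
This is impossible, because every $\lambda_l(t_*)$ has positive real
part.
\end{IEEEproof}

\end{document}
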